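# Language Inclusion for Synchronized Weighted Tree Automata Is Decidable for Discrete Postconditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronized weighted tree automata (SWTAs) describe the outputs of size-parameterized quantum circuits, but their language inclusion problem is undecidable. We prove that it is decidable, for algebraic weights, whenever the right-hand language is *discrete*: its states are bounded in some tensor norm, and boundedly many of them lie within a fixed distance of any one. The left-hand automaton is arbitrary. States may be compared exactly or, if the right-hand states are nonzero, up to scalars, as measurement requires. Up to scalars, this covers all SWTA postconditions made of orthonormal states, of stabilizer states, or of outputs of bounded-depth circuits over a finite gate set. For discrete postconditions, we prove a doubly exponential cutoff on the number of qubits and show that every valid inclusion has a finite-state witness. If distinct right-hand states are moreover separated by a given distance, exact inclusion is EXPSPACE-complete. It stays decidable when the separation decays as $n^{-o(1)}$ in the number $n$ of qubits, and is undecidable at inverse-polynomial separation.

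## 1 Introduction

A size-parameterized quantum circuit meets its specification when, for every number of qubits, it sends each permitted input to some permitted output. Automata-based verifiers view a state as a perfect tree with amplitudes at its leaves. They describe the reachable and the permitted outputs by automata $\mathcal A$ and $\mathcal B$, and test whether $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$. For *level-synchronized tree automata (LSTAs)* this test is decidable [2], and Blondin, Khoumsi-Kasmi, Pérez and Suilen [7] recently proved it EXPSPACE-complete. AutoQ 2.0 [8] extends the test to inclusion up to scaling, since measurement leaves states unnormalized. An LSTA, however, has finitely many amplitudes. Even up to scaling, it cannot say for all $n$ that each of $n$ qubits is in state $|0\rangle$ or $HTH|0\rangle$.

*Synchronized weighted tree automata (SWTAs)* [3] lift this restriction. They generate one matrix product state for each sequence of *choices*, and they are closed under the parameterized circuits that weighted transducers express. The price is that language inclusion is undecidable [3, Thm. 5.9]. The existing procedures for weighted models therefore compare two objects on the *same* sequence of choices. This holds for functional inclusion [3] and for Chuklanov's equivalence test for circuit generators [9]. Lin et al. [15] use a similar choice-aware test for LSTAs. With such a test, the user must say which permitted state each execution produces, whereas a postcondition only asks that one exist.

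We show that this existential quantifier can be decided, provided that the permitted states are bounded and do not form arbitrarily large, arbitrarily tight clusters. We call such a language *discrete*, and *separated* if distinct states keep a fixed distance (Definition 3). The condition concerns only the set of states in the postcondition. It restricts neither the way $\mathcal B$ generates them nor the automaton $\mathcal A$.

*Contributions.* We consider exact inclusion and, when $\mathcal B$ generates no zero vector, inclusion up to scalars. Weights are algebraic in decidability statements and lie in a fixed number field in complexity statements.

1. If $\mathcal L(\mathcal B)$ is discrete, both kinds of inclusion hold at all sizes once they hold up to a doubly exponential size (Theorem 5). The double exponential is necessary (Example 17). Hence parameterized Hoare triples with discrete postconditions are decidable for programs given by weighted transducers, including those with measurements.
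2. Every valid inclusion in a discrete language has a finite-state witness. One algorithm therefore decides all these instances without knowing the norm or the constants (Theorem 11). As an application, we decide whether such a program has nearest-neighbor circuits of a given depth over a given finite gate set (Corollary 13).
3. Exact inclusion in a separated language, with the separation constant given in binary, is EXPSPACE-complete (Theorem 14). This is the complexity found for LSTAs in [7].
4. Exact inclusion remains decidable at separation $n^{-o(1)}$. It is undecidable at separation $n^{-O(1)}$, even for unit vectors (Theorem 18).

As a by-product, functional inclusion of SWTAs is PSPACE-complete (Proposition 10). This closes the gap between PSPACE and EXPSPACE pointed out in [7].

The main tool is an exchange lemma (Lemma 9). It says that boundedly many choice prefixes generate all permitted states whose first qubits are supported on a given low-dimensional subspace. Its packing step descends from Rabin's theorem on isolated cut points [17] and uses Auerbach bases in the form of barycentric spanners [4]. The cutoff then follows from a triangular rank argument of a kind familiar in extremal set theory [11]. For the witnesses, we combine token games [13] with the finite unions of subspaces used by Bell and Smertnig [6]. The EXPSPACE lower bound is that of [7], transferred to basis states.

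## 2 Preliminaries

We write $\varepsilon$ for the empty word. For a word $c$, we write $c_{\le i}$ for its prefix of length $i$ and $c_{>i}$ for the rest.

### 2.1 Trees and norms

Fix a finite set $X$ of *directions*; for qubits, $X=\{0,1\}$. A *tree* of height $n$ is a function $X^n\to\mathbb C$. We omit the labels of internal nodes, which only name the qubits. The trees of height $n$ form a vector space $H_n$, and $H_h\otimes H_l=H_{h+l}$.

A *tensor norm* is a family of norms, one on each $H_n$, such that
$$\|f\otimes g\|\le\|f\|\,\|g\|\qquad\text{and}\qquad\|\xi\otimes\theta\|\le\|\xi\|\,\|\theta\|$$
for all trees $f,g$ and all linear functionals $\xi,\theta$, where functionals carry the dual norm. Every $\ell_p$ norm, $1\le p\le\infty$, is a tensor norm. So are the trace norm and the operator norm, when trees over $X\times X$ are read as matrices.

For $\xi\in H_h^*$ and $\Phi\in H_{h+l}$, write $\xi\Phi=(\xi\otimes\mathrm{id})\Phi\in H_l$. The second inequality above gives
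$$\|\xi\Phi\|\le\|\xi\|\,\|\Phi\|.\tag{1}$$

### 2.2 Synchronized weighted tree automata

The following model is due to Abdulla et al. [3], who call choices *colors*.

**Definition 1.** An *SWTA* is a tuple $\mathcal A=(Q,q_0,\Omega,\Delta,E)$ with a finite state set $Q$, a root $q_0\in Q$, a finite nonempty set $\Omega$ of choices, and leaf states $E\subseteq Q$. The partial map $\Delta$ sends $(q,a)\in Q\times\Omega$ to a tuple $(f_x)_{x\in X}$ of nonempty formal linear combinations of states. A state may *occur* in $f_x$ with coefficient $0$.

Each state $q$ defines a partial map $[\![q]\!]$ from $\Omega^*$ to trees. The tree $[\![q]\!](\varepsilon)$ is $1$ if $q\in E$ and is undefined otherwise. The tree $[\![q]\!](ac)$ is defined when $\Delta(q,a)$ is defined and $[\![p]\!](c)$ is defined for every $p$ occurring in it. Its subtree in direction $x$ is then $\sum_pf_x[p]\,[\![p]\!](c)$. We put $\mathcal A(c)=[\![q_0]\!](c)$ and write $\operatorname{dom}(\mathcal A)$ and $\mathcal L(\mathcal A)$ for the domain and image of this map.

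Let $M_{a,x}[q,p]=f_x[p]$, with a zero row where $\Delta(q,a)$ is undefined. On the domain,
$$\mathcal A(c)(x)=e_{q_0}^{\mathsf T}M_{c_1,x_1}\cdots M_{c_n,x_n}\mathbf 1_E.\tag{2}$$
We use (2) to give $\mathcal A(c)$ a value outside the domain too; these values are not added to the language. Cutting the product gives trees $L_q(u)\in H_{|u|}$ and $R_q(v)\in H_{|v|}$ with
$$\mathcal A(uv)=\sum_{q\in Q}L_q(u)\otimes R_q(v)\qquad\text{for all }u,v.\tag{3}$$
Any map from words to trees that has a factorization (3) with $m$ terms is said to have *bond dimension* $m$.

The domain factors in a similar way. Let $F(\varepsilon)=\{q_0\}$, and let $F(ua)$ be the set of states occurring in $\Delta(q,a)$ for some $q\in F(u)$. Put $F(ua)=\bot$ if $F(u)=\bot$ or one of these transitions is undefined. Let $G(v)$ be the set of states $q$ for which $[\![q]\!](v)$ is defined. Then
$$uv\in\operatorname{dom}(\mathcal A)\iff F(u)\ne\bot\text{ and }F(u)\subseteq G(v).\tag{4}$$
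In particular, the values of $F$ are the states of a DFA for the domain.

Structural statements below allow arbitrary complex weights. Decidability statements assume algebraic weights. Complexity statements assume a fixed number field closed under conjugation, such as $\mathbb Q(e^{\mathrm i\pi/4})$.

### 2.3 Inclusion and verification

Throughout, $\mathcal A$ has $r$ states and $\mathcal B$ has $m$ states. We study inclusion in two *modes*.

- *Exact* inclusion is $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$.
- *Scaled* inclusion asks that every nonzero tree of $\mathcal L(\mathcal A)$ be a scalar multiple of a tree of $\mathcal L(\mathcal B)$. **In this mode we always assume that $\mathcal L(\mathcal B)$ contains no zero tree.**

A *program* is a weighted transducer with choices, that is, an SWTA $\mathcal C$ over $X\times X$ whose trees are read as matrices. Its choices can record classical inputs, faults and measurement outcomes, so $\mathcal C(o)$ need not be unitary. See [3, 9] for the compilation of parameterized circuits into such matrix products. For a precondition $\mathcal P$, the matrices $\sum_xM^{\mathcal C}_{b,(y,x)}\otimes M^{\mathcal P}_{a,x}$ give a product SWTA $\mathcal A$ that generates all vectors $\mathcal C(o)\mathcal P(c)$. The triple $\{\mathcal P\}\,\mathcal C\,\{\mathcal B\}$ is the scaled inclusion of $\mathcal A$ in $\mathcal B$. Zero vectors stand for impossible outcomes and are ignored.

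The *double* of an SWTA is its product with its conjugate, which generates $|\psi\rangle\langle\psi|$ in place of $\psi$. Doubling both automata preserves the answer to scaled inclusion. Exact inclusion of the doubles is inclusion up to global phase.

We view a pair $(c,d)$ of equally long choice words as a word over $\Omega_{\mathcal A}\times\Omega_{\mathcal B}$. In exact mode, it is a *match* if $d\in\operatorname{dom}(\mathcal B)$ and $\mathcal A(c)=\mathcal B(d)$. In scaled mode, it is a *match* if $\mathcal A(c)=0$, or if $d\in\operatorname{dom}(\mathcal B)$ and $\mathcal A(c)$ is a multiple of $\mathcal B(d)$. We then also say that $d$ matches $c$. Inclusion holds exactly when every $c\in\operatorname{dom}(\mathcal A)$ is matched.

A *series of dimension* $s$ is a function $w\mapsto\alpha N_w\beta$, where $N_w=N_{w_1}\cdots N_{w_n}$ is a product of $s\times s$ matrices, $\alpha$ is a row and $\beta$ is a column. Dimensions add under sums and multiply under pointwise products.

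**Lemma 2.** *In either mode, one can construct in polynomial time a series $t$ of dimension $s=6r^2m^2$ that vanishes exactly on the matches.*

*Proof.* An NFA with $m+1$ states recognizes the complement of $\operatorname{dom}(\mathcal B)$. It follows occurring states, enters a sink on an undefined transition, and accepts outside $E$. Its number $\nu(d)$ of accepting runs is a series of dimension $m+1$.

If a tree-valued map has the form (2) with $j\times j$ matrices and any boundary vectors, its squared $\ell_2$ norm is a series of dimension $j^2$, with matrices $\sum_xM_{a,x}\otimes\overline{M_{a,x}}$. In the exact and scaled modes, respectively, take
$$t(c,d)=\|\mathcal A(c)-\mathcal B(d)\|_2^2+\nu(d),$$
$$t(c,d)=\|\mathcal A(c)\otimes\mathcal B(d)-\mathcal B(d)\otimes\mathcal A(c)\|_2^2+\|\mathcal A(c)\|_2^2\,\nu(d),$$
where the tensor products are read as trees over $X\times X$. All summands are nonnegative, so the zeros are the matches. The dimensions are $(r+m)^2+m+1$ and $(2rm)^2+r^2(m+1)$, both at most $s$. ∎

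### 2.4 Discrete languages

**Definition 3.** Let $\kappa,K\ge1$ be integers. A set $\mathcal L$ of trees is *$(\kappa,K)$-discrete* if there are a tensor norm and a real $\delta>0$ such that, for every $\varphi\in\mathcal L$,

- $\|\varphi\|\le\kappa\delta$, and
- at most $K$ trees of $\mathcal L$ of the same height, including $\varphi$, are at distance less than $\delta$ from $\varphi$.

It is *$\kappa$-separated* if it is $(\kappa,1)$-discrete. We say *discrete* or *separated* when suitable constants exist.

The definition counts trees, so any number of choice words may generate the same tree. A finite union of sets that are discrete for the same norm is discrete: use half the smallest $\delta$.

**Proposition 4.** *Every set of trees with finitely many amplitudes, such as an LSTA language, is separated. Each of the following sets becomes separated after doubling, as does its image under any family of unitaries, one for each height:*

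1. *any set that is orthonormal at each height;*
2. *any set of stabilizer states;*
3. *any set of states prepared from $|0^n\rangle$ by circuits of a fixed depth over a fixed finite gate set.*

*Proof.* For the first claim, use $\ell_\infty$. For unit vectors $\varphi,\varphi'$, the doubles have $\ell_2$ norm $1$ and squared distance $2(1-|\langle\varphi|\varphi'\rangle|^2)$. It thus suffices to bound the fidelity $|\langle\varphi|\varphi'\rangle|^2$ of nonproportional members away from $1$. Unitaries preserve fidelity. It is $0$ in case 1 and at most $1/2$ in case 2 [1].

In case 3, let $\varphi=U|0^n\rangle$ and $\varphi'=U'|0^n\rangle$ be nonproportional. Some qubit of $U^\dagger U'|0^n\rangle$ then gives outcome $1$ with probability $p>0$, and the fidelity is at most $1-p$. The number $p$ depends only on the light cone of that qubit, which has boundedly many gates. Hence $p$ ranges over a finite set. ∎

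## 3 Inclusion in a discrete language has a cutoff

Our main result reduces inclusion at all sizes to inclusion at finitely many sizes.

**Theorem 5.** *Let $\mathcal A$ and $\mathcal B$ be SWTAs with $r$ and $m$ states, and let $\mathcal L(\mathcal B)$ be $(\kappa,K)$-discrete. Put*
$$k=2^mK^{2m+1}(17rm^2\kappa)^{2m(m+r)},\qquad n_0=2^r(6r^2m^2)^{k^2}.$$
*In either mode, if inclusion holds for the trees of height less than $n_0$, then it holds for all trees. Given $\kappa$ and $K$ in binary, inclusion is decidable in doubly exponential space.*

The cutoff does not depend on the weights or on the number of choices. Note that the matches need not form a regular language. Let $\zeta=(3+4\mathrm i)/5$, which has modulus $1$ and is not a root of unity. The states
$$|w\rangle\otimes\tfrac1{\sqrt2}\bigl(|0\rangle+|1\rangle\bigr)\quad\text{and}\quad|w\rangle\otimes\tfrac1{\sqrt2}\bigl(|0\rangle+\zeta^{|w|_0-|w|_1}|1\rangle\bigr),\qquad w\in\{0,1\}^*,$$
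form a $(1,2)$-discrete SWTA language. The two coincide exactly when $w$ has as many zeros as ones. In scaled mode, moreover, the trees of $\mathcal A$ may have arbitrarily large or small norms. We therefore apply packing to $\mathcal B$ alone, and use only the bond dimension and the domain of $\mathcal A$.

### 3.1 Clustering prefixes

We begin with a standard fact [4].

**Lemma 6.** *Fix a tensor norm.*

1. *Every compact subset $\Theta$ of a finite-dimensional complex space contains a basis of its span in which all elements of $\Theta$ have coordinates of modulus at most $1$.*
2. *Every subspace $V\subseteq H_h$ has a basis $(e_i)$ with dual functionals $\xi_i\in H_h^*$ such that $\|e_i\|\le1$ and $\|\xi_i\|\le1$.*
3. *If $\Phi\in H_h\otimes H_l$ is a sum of $m$ elementary tensors, then $\|\Phi\|\le m\max_{\|\xi\|\le1}\|\xi\Phi\|$.*

*Proof.* For 1, choose a basis in $\Theta$ whose determinant has maximal modulus, and apply Cramer's rule. For 2, apply 1 to the unit ball of $V$ and extend the coordinate functionals by the Hahn–Banach theorem. For 3, apply 2 to the span of the left factors, so that $\Phi=\sum_ie_i\otimes\xi_i\Phi$. ∎

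The next lemma groups prefixes that behave almost alike on all relevant suffixes. The number of groups is independent of the height. Part (a) is needed only in Sections 5 and 6.

**Lemma 7.** *Fix a tensor norm, and let $T$ have bond dimension $m$. Let $P$ and $S$ be sets of words with $\|T(uv)\|\le\kappa\delta$ for all $u\in P$ and $v\in S$.*

*(a) There is a partition of $P$ into at most $(17m^2\kappa)^{2m^2}$ classes such that, for $u,u'$ in one class and $v\in S$,*
$$T(uv)=0\implies\|T(u'v)\|<\delta.$$

*(b) Suppose that all words in $P$ have length $h$, and let $V\subseteq H_h$ have dimension at most $r$, where $r\ge1$. There is a partition of $P$ into at most $(17rm^2\kappa)^{2m(m+r)}$ classes such that, for $u,u'$ in one class and $v\in S$,*
$$T(uv)\in V\otimes H_{|v|}\implies\|T(uv)-T(u'v)\|<\delta.$$

*Proof.* We treat both parts together. In (a), take $r=1$ and let $V$ be the zero subspace at each height.

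For $z\in\mathbb C^m$, put
$$|z|=\sup_{v\in S}\Bigl\|\sum_qz_qR_q(v)\Bigr\|.$$
This is a seminorm on the subspace where it is finite, which has real dimension at most $2m$. Let $\eta=\delta/(4rm^2)$. By the usual volume bound, applied modulo the kernel of the seminorm, the ball $\{z:|z|\le\kappa\delta\}$ can be partitioned into at most
$$(1+4\kappa\delta/\eta)^{2m}\le(17rm^2\kappa)^{2m}$$
*cells* of diameter at most $\eta$.

For $u\in P$, define a linear map $\Lambda_u\colon H_{|u|}^*\to\mathbb C^m$ by $\Lambda_u\xi=(\xi(L_q(u)))_q$. By (3),
$$\sum_q(\Lambda_u\xi)_q\,R_q(v)=\xi\,T(uv).\tag{5}$$
By (1), the vector $\Lambda_u\xi$ therefore lies in the ball above whenever $\|\xi\|\le1$.

Let $V^\perp$ be the space of functionals vanishing on $V$. Apply Lemma 6.1 to the image under $\Lambda_u$ of the unit ball of $V^\perp$. After padding with zeros, we obtain $\theta_{u,1},\dots,\theta_{u,m}$ in this unit ball with the following property. For every $\theta\in V^\perp$, the vector $\Lambda_u\theta$ is a combination of the $\Lambda_u\theta_{u,j}$ with coefficients of modulus at most $\|\theta\|$. Also choose $e_i$ and $\xi_i$ for $V$ by Lemma 6.2, independently of $u$.

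Classify $u$ by the cells of the vectors $\Lambda_u\theta_{u,j}$ and $\Lambda_u\xi_i$. There are $m+\dim V$ such vectors, which gives the stated numbers of classes.

Let $u,u'$ be in one class, and let $v\in S$ satisfy $T(uv)\in V\otimes H_{|v|}$. Then $\theta_{u,j}T(uv)=0$, so (5) gives $\|\theta_{u',j}T(u'v)\|\le\eta$ for every $j$. Hence
$$\|\theta\,T(u'v)\|\le m\eta\|\theta\|\qquad\text{for all }\theta\in V^\perp.\tag{6}$$
In case (a), every functional belongs to $V^\perp$, and Lemma 6.3 yields $\|T(u'v)\|\le m^2\eta<\delta$.

In case (b), put
$$\Phi=T(uv)-T(u'v)=\sum_q\bigl(L_q(u)-L_q(u')\bigr)\otimes R_q(v).$$
We have $\|\xi_i\Phi\|\le\eta$ by (5), and $\|\theta\Phi\|\le m\eta\|\theta\|$ for $\theta\in V^\perp$ by (6). Every functional $\xi$ of norm at most $1$ can be written as $\sum_i\xi(e_i)\xi_i+\theta$, with $\theta\in V^\perp$ and $\|\theta\|\le r+1$. Thus
$$\|\xi\Phi\|\le r\eta+(r+1)m\eta\le3rm\eta,$$
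and Lemma 6.3 yields $\|\Phi\|\le3rm^2\eta<\delta$. ∎

### 3.2 Exchanging prefixes

Discreteness will ensure that a class produces at most $K$ trees on each relevant suffix. Which of its prefixes agree may depend on the suffix. Nevertheless, one small subset serves all these suffixes.

**Lemma 8.** *Let $T$ have bond dimension $m$, and let $C$ be a set of words of equal length. Let $S$ be a set of words such that $|\{T(uv):u\in C\}|\le K$ for every $v\in S$. There is $C'\subseteq C$ with $|C'|\le K^{2m+1}$ such that*
$$\{T(uv):u\in C'\}=\{T(uv):u\in C\}\qquad\text{for every }v\in S.$$

*Proof.* For $y\in\mathbb C^m$, write $L(u)y=\sum_qy_qL_q(u)$. For a subspace $Y\subseteq\mathbb C^m$, write $u\sim_Yu'$ if $L(u)$ and $L(u')$ agree on $Y$. Let $Y_v$ be the span of the vectors $(R_q(v)(x))_q$ for $x\in X^{|v|}$. By (3), $T(uv)=T(u'v)$ if and only if $u\sim_{Y_v}u'$.

We show by induction on $j$ that, for every $Y$ of dimension at most $j$, some subset of at most $K^{2j+1}$ words serves all $v\in S$ with $Y_v\subseteq Y$. The lemma is the case $Y=\mathbb C^m$.

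If $\sim_Y$ has at most $K$ classes on $C$, take one word from each. This covers $Y=\{0\}$. Otherwise, choose $K+1$ pairwise inequivalent words. For each of the $\binom{K+1}2\le K^2$ pairs $u,u'$ among them, $L(u)$ and $L(u')$ agree on a proper subspace of $Y$. Every $v\in S$ gives the same tree for the two words of some pair. If $Y_v\subseteq Y$, then $Y_v$ lies in the subspace of that pair. Apply the induction hypothesis to these subspaces and take the union, which has at most $K^2\cdot K^{2j-1}$ words. ∎

**Lemma 9 (Exchange).** *Let $\mathcal L(\mathcal B)$ be $(\kappa,K)$-discrete, and let $k$ be as in Theorem 5. Let $P\subseteq\Omega_{\mathcal B}^h$, and let $V\subseteq H_h$ have dimension at most $r$. There is $P'\subseteq P$ with $|P'|\le k$ such that, whenever*
$$u\in P,\qquad uv\in\operatorname{dom}(\mathcal B),\qquad\mathcal B(uv)\in V\otimes H_{|v|},$$
*some $u'\in P'$ satisfies $u'v\in\operatorname{dom}(\mathcal B)$ and $\mathcal B(u'v)=\mathcal B(uv)$. The same holds with the roles of prefixes and suffixes reversed.*

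*Proof.* Discard the words with $F(u)=\bot$, and split the others into at most $2^m$ parts according to $F(u)$. By (4), all words in one part have the same set $S$ of completions into $\operatorname{dom}(\mathcal B)$. Partition each part by Lemma 7(b).

For a resulting class $C$, let $S_C$ consist of those $v\in S$ for which some $u\in C$ satisfies $\mathcal B(uv)\in V\otimes H_{|v|}$. For such $u$ and $v$, all trees $\mathcal B(u'v)$ with $u'\in C$ belong to $\mathcal L(\mathcal B)$ and lie at distance less than $\delta$ from $\mathcal B(uv)$. By discreteness, there are at most $K$ of them. Apply Lemma 8 to $C$ and $S_C$, and let $P'$ be the union of the resulting sets. Multiplying the three bounds gives $|P'|\le k$.

The proofs of Lemmas 6–8 use only (3) and the tensor-norm inequalities, which are symmetric in the two factors. Splitting suffixes according to $G(v)$ therefore gives the reversed statement. ∎

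### 3.3 Proof of the cutoff

*Proof (of Theorem 5).* Let $c\in\operatorname{dom}(\mathcal A)$ be a shortest unmatched word, and put $n=|c|$. For $0\le i\le n$, use the factorization (3) of $\mathcal A$ to define
$$V_i=\operatorname{span}\{L_q(c_{\le i})\}_q\subseteq H_i,\qquad V'_i=\operatorname{span}\{R_q(c_{>i})\}_q\subseteq H_{n-i}.$$
Both spaces have dimension at most $r$. Lemma 9, applied to $V_i$ and all of $\Omega_{\mathcal B}^i$, gives prefixes $u_{i,1},\dots,u_{i,k}$. Its reversed form, applied to $V'_i$ and $\Omega_{\mathcal B}^{n-i}$, gives suffixes $v_{i,1},\dots,v_{i,k}$. We pad shorter lists with arbitrary words of the right length.

We claim that if $c_{\le i}c_{>j}$ is matched, then some word $u_{i,a}v_{j,b}$ matches it. If the mode is scaled and $\mathcal A(c_{\le i}c_{>j})=0$, every word of the right length does. Otherwise, let $uv$ be a matching word with $|u|=i$. The tree $\mathcal B(uv)$ is a multiple of $\mathcal A(c_{\le i}c_{>j})$, so it lies in $V_i\otimes V'_j$. Exchange $u$ for some $u_{i,a}$, and then $v$ for some $v_{j,b}$. Neither step changes the tree or leaves the domain, which proves the claim.

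With $t$ from Lemma 2, define a matrix indexed by $0\le i,j\le n$:
$$\Pi[i,j]=\prod_{a,b=1}^kt\bigl(c_{\le i}c_{>j},\,u_{i,a}v_{j,b}\bigr).$$
For fixed $a$ and $b$, the factor is the product of the row $\alpha N_{(c_{\le i},u_{i,a})}$, which depends only on $i$, and the column $N_{(c_{>j},v_{j,b})}\beta$, which depends only on $j$. Thus $\Pi$ is an entrywise product of $k^2$ matrices of rank at most $s$, and $\operatorname{rank}\Pi\le s^{k^2}$.

Since $c$ is unmatched, $\Pi[i,i]\ne0$ for all $i$. Now suppose that $i<j$ and $F(c_{\le i})=F(c_{\le j})$ in $\mathcal A$. By (4), the word $c_{\le i}c_{>j}$ belongs to $\operatorname{dom}(\mathcal A)$. It is shorter than $c$, so it is matched, and the claim gives $\Pi[i,j]=0$.

The positions sharing one value of $F$ therefore index a triangular submatrix with nonzero diagonal. There are at most $s^{k^2}$ such positions for each of the at most $2^r$ values. Hence $n+1\le n_0$.

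To decide inclusion, enumerate all pairs $(c,d)$ of length less than $n_0$ and evaluate $t$ exactly. This takes space polynomial in $n_0$ and the input size. ∎

The case of a single candidate needs no discreteness. For automata over the same choices, *functional inclusion* asks that $(c,c)$ be an exact match for every $c\in\operatorname{dom}(\mathcal A)$. Here the internal labels of [3] can be counted as part of the choices.

**Proposition 10.** *Functional inclusion of SWTAs is PSPACE-complete.*

*Proof.* Hardness is shown in [3]. The rank argument above, with $\Pi[i,j]=t(c_{\le i}c_{>j},c_{\le i}c_{>j})$, bounds the length of a shortest counterexample $c$ by $2^rs$. Clear the denominators in $t$ and use an integral basis of the number field. Some coordinate of $t(c,c)$ is then a nonzero integer with at most exponentially many bits, so it is nonzero modulo a prime with polynomially many bits.

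Guess this prime, and guess $c$ letter by letter. Store only $F(c)$ and the row $\alpha N_{(c,c)}$ modulo the prime. Accept when $c\in\operatorname{dom}(\mathcal A)$ and the residue of $t(c,c)$ is nonzero. Savitch's theorem gives the upper bound. ∎

## 4 Finite-state witnesses

A *regular witness* is a regular language of matches in which every $c\in\operatorname{dom}(\mathcal A)$ occurs as a first component. It supplies the correspondence between choices that the user of a functional test would otherwise have to provide.

**Theorem 11.** *Let $\mathcal L(\mathcal B)$ be discrete. In either mode, inclusion holds if and only if it has a regular witness. There is an algorithm that, given only $\mathcal A$, $\mathcal B$ and the mode, never answers incorrectly and terminates whenever $\mathcal L(\mathcal B)$ is discrete.*

We first observe that witnesses can be checked.

**Lemma 12.** *It is decidable whether a given NFA with $j$ states recognizes a regular witness. Space polynomial in $j$, $2^r$ and the input size suffices.*

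*Proof.* Multiply $t$ by the number of accepting runs of the NFA. The product is a series of dimension $js$, and it is identically zero exactly when the NFA accepts only matches. This can be tested in polynomial time [18]. It remains to test whether the DFA for $\operatorname{dom}(\mathcal A)$ is included in the projection of the NFA, which is an inclusion of finite automata. ∎

*Proof (of Theorem 11).* A witness clearly implies inclusion. Conversely, assume that inclusion holds. Write $t(w)=\alpha N_w\beta$, and let $k$ be as in Theorem 5.

*A game.* A configuration is a pair $(F,g)$, where $F$ is a state of the DFA for $\operatorname{dom}(\mathcal A)$ and $g=(g_1,\dots,g_k)$ is a tuple of rows in $\mathbb C^s$. It is *safe* if $F$ is nonaccepting or $g_i\beta=0$ for some $i$. Play starts at $F=\{q_0\}$ and $g=(\alpha,\dots,\alpha)$.

In each round, Spoiler picks $a\in\Omega_{\mathcal A}$, and Duplicator picks a map $\mu\colon\{1,\dots,k\}\to\{1,\dots,k\}\times\Omega_{\mathcal B}$. The next configuration is $(F\cdot a,\tau_{a,\mu}(g))$, where $\tau_{a,\mu}$ is the linear map given by
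$$\tau_{a,\mu}(g)_j=g_iN_{(a,b)}\qquad\text{when }\mu(j)=(i,b).$$

*Duplicator can stay safe.* After Spoiler has played $c$, she holds words $u_1,\dots,u_k$ of length $|c|$ with $g_i=\alpha N_{(c,u_i)}$. She maintains the following invariant: every $cc'\in\operatorname{dom}(\mathcal A)$ is matched by an extension of some $u_i$. Initially this is the assumed inclusion, and the case $c'=\varepsilon$ implies safety.

When Spoiler plays $a$, she applies Lemma 9 to
$$P=\{u_ib:i\le k,\ b\in\Omega_{\mathcal B}\}$$
and to the span $V$ of the left factors $L_q(ca)$ of $\mathcal A$. Her new words are those of $P'$, padded with elements of $P$. Indeed, each $cac'\in\operatorname{dom}(\mathcal A)$ is matched by some $uv$ with $u\in P$. If the mode is scaled and $\mathcal A(cac')=0$, any word of that length matches. Otherwise $\mathcal B(uv)\in V\otimes H_{|v|}$, so $u$ can be exchanged for a word of $P'$.

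*The winning region.* Let $Z_n(F)$ be the set of $g$ for which Duplicator can keep $(F,g)$ and the next $n$ configurations safe. Then
$$Z_{n+1}(F)=Z_0(F)\cap\bigcap_a\bigcup_\mu\tau_{a,\mu}^{-1}\bigl(Z_n(F\cdot a)\bigr).\tag{7}$$
By induction, each $Z_n(F)$ is a finite union of linear subspaces. These sets decrease with $n$. By Hilbert's basis theorem, they stabilize, for all the finitely many $F$, at sets $Z(F)$ that form a fixed point of (7). The initial tuple belongs to $Z(\{q_0\})$. Write each $Z(F)$ as a finite union of subspaces, which we call its *components*.

A complex vector space contained in a finite union of subspaces lies in one of them. By (7), for every component $Y$ of $Z(F)$ and every $a$, we can therefore fix one map $\mu$ and one component $Y'$ of $Z(F\cdot a)$ with $\tau_{a,\mu}(Y)\subseteq Y'$. This is a strategy with finite memory $(F,Y)$.

*The witness.* Build an NFA with states $(F,Y,i)$. Its initial states are $(\{q_0\},Y_0,i)$ for all $i$, where $Y_0$ is a fixed component containing the initial tuple. It has a transition
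$$(F,Y,i)\xrightarrow{(a,b)}(F\cdot a,Y',j)$$
when the strategy answers $a$ with $\mu$ and $Y'$, and $\mu(j)=(i,b)$. A state $(F,Y,i)$ is accepting if $g_i\beta=0$ for all $g\in Y$.

A word $c$ determines a play of the strategy, whose final tuple $g$ lies in its final component $Y$. Every run on $(c,d)$ ending in $(F,Y,i)$ satisfies $g_i=\alpha N_{(c,d)}$. Hence all accepted pairs are matches. If $c\in\operatorname{dom}(\mathcal A)$, safety puts $Y$ inside the union of the subspaces $\{g:g_i\beta=0\}$, and so inside one of them. Following the maps $\mu$ backward from that index gives a word $d$ and an accepting run on $(c,d)$.

The algorithm searches in parallel for an unmatched word of $\operatorname{dom}(\mathcal A)$ and, using Lemma 12, for a regular witness. ∎

The proof computes $d$ from $c$ by one forward and one backward finite-state pass. When the choices of $\mathcal B$ name gates, these passes generate circuits. This gives a decidable instance of circuit synthesis, a direction suggested in [7].

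**Corollary 13.** *Given a program whose matrices $U_c$ are unitary, a finite set of one- and two-qubit gates with algebraic entries, and a depth $D$, it is decidable whether every $U_c$ equals, up to phase, a depth-$D$ circuit of these gates acting on adjacent qubits of a line. If so, a finite-state transducer computes such a circuit from $c$.*

*Proof.* Let the choice at level $i$ list, for each layer, the gate whose leftmost qubit is $i$, if any. The consistent choice words form a regular language, and at most $D$ gates cross any cut. Hence an SWTA $\mathcal B$ over $\{0,1\}^2$ generates the normalized matrices $2^{-n/2}U$ of all these circuits.

As a vector, such a matrix is obtained by applying the circuit to one half of $n$ Bell pairs. It is thus prepared in depth $D+2$ over a finite gate set. By Proposition 4, the double of $\mathcal B$ has a separated language. Apply Theorem 11, in scaled mode, to the doubles of the program and of $\mathcal B$. ∎

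## 5 Inclusion in a separated language is EXPSPACE-complete

For exact inclusion with $K=1$, a witness of singly exponential size suffices.

**Theorem 14.** *Given SWTAs $\mathcal A$ and $\mathcal B$, and $\kappa$ in binary such that $\mathcal L(\mathcal B)$ is $\kappa$-separated, deciding exact inclusion is EXPSPACE-complete. Hardness holds in both modes, even when $\kappa=1$ and all trees are computational basis states.*

By doubling, the upper bound also applies to inclusion up to global phase in a set of unit vectors with a given fidelity gap.

### 5.1 Small witnesses

Let $W$ be the set of exact matches $(c,d)$ with $c\in\operatorname{dom}(\mathcal A)$. A suffix $z$ *distinguishes* words $w$ and $w'$ if exactly one of $wz$ and $w'z$ lies in $W$. Put
$$J(\kappa)=1+2^{r+m}\bigl(34(r+m)^2\kappa\bigr)^{2(r+m)^2}.$$

**Lemma 15.** *Suppose that $\mathcal L(\mathcal A)\subseteq\mathcal L(\mathcal B)$. Let $n\in\mathbb N\cup\{\infty\}$, and suppose that the trees of $\mathcal L(\mathcal B)$ of height at most $2n$ form a $\kappa$-separated set. The words of length at most $n$ over $\Omega_{\mathcal A}\times\Omega_{\mathcal B}$ then fall into at most $J(\kappa)$ classes, such that no suffix of length at most $n$ distinguishes two words of one class.*

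*Proof.* The map $T(c,d)=\mathcal A(c)-\mathcal B(d)$ has bond dimension $r+m$. Suppose that $c$ and $d$ lie in their domains and have length at most $2n$. Both trees then belong to $\mathcal L(\mathcal B)$. Hence $\|T(c,d)\|\le2\kappa\delta$, and $\|T(c,d)\|<\delta$ implies $T(c,d)=0$.

Words for which either value of $F$ is $\bot$ have no extension in $W$ and form one class. Split the others into at most $2^{r+m}$ parts according to their two values of $F$. For each part, let $S$ be its common set of completions into both domains, restricted to length at most $n$.

Apply Lemma 7(a) with $2\kappa$ in place of $\kappa$. For $w,w'$ in one class and $z\in S$, it gives $T(wz)=0$ if and only if $T(w'z)=0$. The other suffixes of length at most $n$ lead neither word into $W$. ∎

### 5.2 Reduction and proof

States with coefficient $0$ constrain the choices without affecting the tree. This lets an SWTA run several automata in parallel.

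**Lemma 16.** *Let $\mathcal D_1,\dots,\mathcal D_j$ be partial DFAs over $\Omega$, and let $\lambda\colon\Omega\to\{0,1\}^l$ with $l\ge1$. There is an SWTA with $O(2^l+\sum_i|\mathcal D_i|)$ states whose language is*
$$\{\,|0\lambda(d)\rangle:\text{every }\mathcal D_i\text{ accepts }d\,\},$$
*where $|\mathcal D_i|$ counts states and $\lambda$ is extended to words.*

*Proof.* Use the choices $\Omega\cup\{\mathsf{idle}\}$. The states are a root, the states of the DFAs, and a *writer* for each bit string of length less than $l$. To *emit* a bit means to continue with coefficient $1$ in that direction and $0$ in the other.

On $\mathsf{idle}$, the root emits $0$, moves to the empty writer, and lists the initial states of all DFAs with coefficient $0$. On $a\in\Omega$, the empty writer emits the first bit of $\lambda(a)$ and stores the rest. On $\mathsf{idle}$, a nonempty writer emits and removes its first bit. DFA states follow their transitions on $\Omega$ and stay in place on $\mathsf{idle}$. The leaf states are the empty writer and the accepting DFA states.

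By (4), the domain consists of the commonly accepted words, with idle steps inserted. Only the writers contribute amplitudes. ∎

*Proof (of Theorem 14).* If inclusion holds, Lemma 15 with $n=\infty$ shows that $W$ is a regular witness with a DFA of at most $J(\kappa)$ states. This number is exponential in the input size. Guess such a DFA and check it by Lemma 12. Savitch's theorem gives membership.

For hardness, we follow Blondin et al. [7, Sect. 4], who reduce from the EXPSPACE-hard problem of trace inclusion for labeled 1-safe Petri nets [14]. Each place gives a two-state partial DFA over the net transitions, which checks and updates the token count of that place. All its states accept. Together, these DFAs accept exactly the firing sequences.

Encode the labels of both nets injectively by bit strings of one logarithmic length, and apply Lemma 16 to each net. Trace inclusion becomes inclusion between two sets of basis states. Such sets are $1$-separated, and the two modes coincide on them. ∎

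**Example 17.** The standard counter construction [16] shows that the cutoff must be doubly exponential. Let $p=2^j$, and let $w=\#b_0\#b_1\#\cdots\#$ list all $(p-1)$-bit numbers in order, least significant bit first. A word over $\{0,1,\#\}$ differs from $w$ exactly when it has one of three defects:

- it is not of the form $\#0^+\#\cdots\#1^+\#$ with no earlier block consisting of ones;
- two symbols $\#$ are less than $p$ positions apart;
- some symbol differs from the one dictated by the symbol and the carry $p$ positions earlier.

A constant-size nondeterministic controller finds a defect using a timer that it starts once and that expires after $p$ steps. The timer consists of $j$ two-state DFAs, one for each bit. A choice names the current symbol, the controller's move, and the position where the timer's carry stops or overflows. Lemma 16 gives an SWTA $\mathcal B$ with $O(j)$ states for the encodings of all words other than $w$. If $\mathcal A$ generates the encodings of all words, the only counterexample has height greater than $2^{2^j-1}$. ∎

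## 6 Sensitivity to the separation

We finally let the separation shrink with the height. Write $\mathcal L_{\le n}(\mathcal B)$ for the trees of $\mathcal L(\mathcal B)$ of height at most $n$.

**Theorem 18.**

*(a) Suppose that $\mathcal L_{\le n}(\mathcal B)$ is $\kappa(n)$-separated with $\kappa(n)=n^{o(1)}$. Then the algorithm of Theorem 11 decides exact inclusion.*

*(b) There is a constant $C$ such that inclusion is undecidable, in both modes, for instances in which all trees are $\ell_2$-unit vectors and $\mathcal L_{\le n}(\mathcal B)$ is both $O(n^C)$-separated and $(1,O(n))$-discrete. The implied constants depend on the instance.*

*Proof.* (a) It suffices to show that $W$ is regular when inclusion holds. Let $h(n)$ be the largest number of words of length at most $n$ that are pairwise distinguished by suffixes of length at most $n$. By Lemma 15,
$$h(n)\le J(\kappa(2n))=n^{o(1)}.$$
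We now use a gap argument of Dwork and Stockmeyer [10]. Suppose that $W$ is not regular. Its minimal automaton is infinite, so for every $n$ there are $n+1$ words of length at most $n$ that reach distinct states. If suffixes of length at most $n$ distinguish them all, then $h(n)>n$.

Otherwise, two of them, $w$ and $w'$, have a shortest distinguishing suffix $z$ of some length $l>n$. For $0\le i\le l$, the words $wz_{\le i}$ and $w'z_{\le i}$ have length at most $2l$, and their shortest distinguishing suffix has length exactly $l-i$. These $l+1$ pairs therefore remain distinct when we identify words that no suffix of length at most $2l$ distinguishes. Hence $h(2l)^2>l$. For large $n$, either conclusion contradicts the bound on $h$.

(b) Halava and Harju [12] proved the following problem undecidable: given a finite automaton with integer weights on its transitions, does every word label a path of total weight zero from the initial state? Fix an instance and an injective binary block code $\lambda$ for its alphabet, and let $\zeta=(3+4\mathrm i)/5$.

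The choices of $\mathcal B$ are the transitions of this automaton, together with idle steps as in Lemma 16. The root starts one copy of the automaton in each direction $e\in\{0,1\}$, with coefficient $1/\sqrt2$. On a transition with label $\sigma$ and weight $j$, copy $e$ emits $\lambda(\sigma)$ and multiplies its amplitude by $\zeta^{ej}$. All states of the two copies are leaf states. The language consists of the unit vectors
$$\tfrac1{\sqrt2}\bigl(|0\rangle+\zeta^{j}|1\rangle\bigr)\otimes|\lambda(w)\rangle,$$
where $w$ labels a path of weight $j$ from the initial state. Let $\mathcal A$ generate these vectors with $j=0$, for all words $w$. As $\zeta$ is not a root of unity, inclusion holds in either mode exactly when every word has a path of weight zero.

Trees of equal height for different words are orthogonal. Up to height $n$, each word contributes $O(n)$ trees, with exponents of absolute value $O(n)$. This gives $(1,O(n))$-discreteness. By Baker's theorem on linear forms in logarithms [5], there is a constant $C$, depending only on $\zeta$, such that $|\zeta^j-1|\ge(2|j|)^{-C}$ for all integers $j\ne0$. Distinct trees for the same word are thus at distance $\Omega(n^{-C})$. ∎

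## 7 Discussion and future work

For discrete postconditions, language-based verification has a complete method: find a finite-state correspondence between choices and check it by linear algebra. Theorem 18(b) shows that neither constant in Definition 3 can be allowed arbitrary polynomial growth in the number of qubits.

Discreteness is a promise, and we give no procedure for testing it. It holds by construction for the classes of Proposition 4, and the algorithm of Theorem 11 needs it only for termination. Our programs must also have bounded bond dimension. This excludes general unbounded loops and the exact quantum Fourier transform on arbitrarily many qubits [9].

*Open questions.* For scaled inclusion, and for exact inclusion with $K>1$, our results leave the complexity between EXPSPACE and doubly exponential space. Does exponential space suffice? We also ask whether Theorem 18(a) extends to scaled inclusion, or to clusters of size $n^{o(1)}$. Finally, the iteration (7) can be run for any fixed number of tokens. It remains to be seen whether a few tokens suffice on practical specifications.
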